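\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cau}{\mathcal{C}}
\newcommand{\psum}{\sideset{}{'}\sum}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the conditioning of confluent Vandermonde matrices with arbitrary multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider rectangular confluent Vandermonde matrices with arbitrary distinct nodes in the closed unit disk and arbitrary multiplicities. We bound the logarithm of the condition number, taken after optimal scaling of the column blocks, from above and from below by one explicit expression. The two bounds agree up to absolute constants, one of which multiplies the number of rows. For nodes on the unit circle this determines, up to an absolute factor, how many rows bring the scaled condition number below a sufficiently large absolute constant.
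\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $n\ge2$ distinct points $x_1,\dots,x_n$ of the closed unit disk, positive integers $\ell_1,\dots,\ell_n$ with sum $N$, and an integer $M\ge N$.

\begin{defn}
The $M\times N$ \emph{confluent Vandermonde matrix} is $V=[V_1\ \cdots\ V_n]$, with blocks
\[
V_j=\left[q(q-1)\cdots(q-k+1)\,x_j^{q-k}\right]_{0\le q<M,\ 0\le k<\ell_j}.
\]
\end{defn}

This matrix governs Hermite interpolation, and also the recovery of an exponential polynomial from $M$ consecutive samples. For $M=N$, Gautschi \cite{Ga1,Ga2} estimated $V^{-1}$ when all $\ell_j\le2$. Batenkov \cite{Ba} bounded its rows for arbitrary multiplicities, by an expression containing $(2/\delta)^N$, where $\delta=\min_{i\ne j}|x_i-x_j|$. Such an upper bound does not say which configurations really are ill conditioned, or how many additional rows cure them. These are the questions we address.

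Some ill conditioning is present in each block $V_j$ alone, and a change of basis in that block removes it. The following quantities measure what remains, namely the interaction between the nodes. Norms are Euclidean, $A^+$ is the pseudoinverse, and $\cond A=\|A\|\|A^+\|$.

\begin{defn}
Let $U_j$ consist of the $\ell_j$ rows of $V^+$ which belong to $x_j$. Put
\[
\beta_M=\max_j\ \max_{0\ne a\in\mathbb C^{\ell_j}}\frac{\|a^TU_j\|}{\|a^TV_j^+\|},\qquad
\kappa_M=\inf_D\ \cond(VD),
\]
where $D=\diag(D_1,\dots,D_n)$ with invertible $\ell_j\times\ell_j$ blocks $D_j$.
\end{defn}

Thus $\beta_M$ is the largest factor by which the other nodes inflate the rows belonging to one node.

\begin{defn}
For $m>0$, $r>0$ and $|z|\le1$ let
\begin{equation}\label{eq:v}
v_i(z)=\ell_i\log\left(1+\frac{(1-|z|+r)\,(1-|x_i|+\ell_i/m+r)}{|z-x_i|^2}\right),
\end{equation}
with $v_i(x_i)=+\infty$. Writing $\sum'$ for a sum with one largest term omitted, put
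\[
\Gamma_m=\sup_{|z|\le1,\ r>0}\ \Bigl(\ \psum_i v_i(z)-mr\Bigr).
\]
\end{defn}

The number $\Gamma_m$ is finite, nonnegative and nonincreasing in $m$. Throughout, $c$ and $C$ denote positive \emph{absolute} constants, which may change from one occurrence to the next.

\begin{thm}\label{thm:main}
For all distinct nodes with $|x_j|\le1$, all multiplicities and all $M\ge N$,
\begin{equation}\label{eq:main}
c\,\Gamma_{CM}-C\ \le\ \log\beta_M\ \le\ \log\kappa_M\ \le\ C\,\Gamma_{M/C}+C .
\end{equation}
Moreover, let $W=[W_1\ \cdots\ W_n]$, where $W_j=V_j(V_j^*V_j)^{-1/2}$. Then every singular value $\sigma$ of $W$ satisfies $|\log\sigma|\le C\,\Gamma_{M/C}+C$.
\end{thm}

No separation is assumed. By the last assertion, the ordered singular values of $V$ and of $\diag(V_1,\dots,V_n)$ agree up to the factor $\exp(C\Gamma_{M/C}+C)$.

For nodes on the unit circle the supremum can be evaluated. For a set $S$ of $s\ge2$ nodes, let $\ell_{(1)}\ge\dots\ge\ell_{(s)}$ be their multiplicities. Define
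\begin{equation}\label{eq:Lambda}
\Lambda=\max_{S}\frac{\ell_{(1)}\ell_{(2)}+\ell_{(3)}^2+\dots+\ell_{(s)}^2}{\diam S},\qquad
\Lambda_0=\max_{i\ne j}\frac{\ell_i+\ell_j}{|x_i-x_j|}\le2\Lambda .
\end{equation}

\begin{thm}\label{thm:circle}
Suppose that $|x_j|=1$ for all $j$, and let $M\ge N$.
\begin{enumerate}
\item[(a)] We always have $\kappa_M\ge\beta_M\ge c\,(\Lambda/M)^c$. If $M\ge C\Lambda$, then $\kappa_M\le C$.
\item[(b)] If $M\ge C\Lambda_0$, then $c\,e^{c\Lambda/M}\le\beta_M\le\kappa_M\le C\,e^{C\Lambda/M}$.
\end{enumerate}
\end{thm}

A limiting case is an Ingham inequality with unbounded multiplicities.

\begin{cor}\label{cor:ingham}
Let $\xi_1,\xi_2,\dots$ be distinct real numbers with multiplicities $\ell_1,\ell_2,\dots$, and let $\Lambda^*$ be the supremum of the first ratio in \eqref{eq:Lambda} over finite sets of these numbers. There is an $L<\infty$ for which
\[
\int_0^L\Bigl|\sum_jp_j(t)e^{i\xi_jt}\Bigr|^2dt\ \asymp\ \sum_j\int_0^L|p_j(t)|^2dt,
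\]
uniformly over finite sums with polynomials $p_j$ of degree less than $\ell_j$, if and only if $\Lambda^*<\infty$. For $L\ge C\Lambda^*$ the equivalence holds with absolute constants.
\end{cor}

Here are three examples.

\emph{Equal multiplicities.} If all nodes lie on the circle and $\ell_j=\ell$, then $\Lambda\asymp\ell^2/\delta$. Counting dimensions suggests that about $\ell/\delta$ rows should suffice. In fact $\log\kappa_M\asymp\ell^2/(M\delta)$ throughout the range $C\ell/\delta\le M\le c\ell^2/\delta$.

\emph{Pairs of nodes do not decide the matter.} Take the zeros of $\prod_{k\le K}(1-z^k)$, so that a primitive $q$-th root of unity has multiplicity $\lfloor K/q\rfloor$. Distinct nodes of orders $q,q'$ are at least $4/(qq')$ apart. Hence $\Lambda_0\le K^2$, and every pair satisfies $\ell_i\ell_j/|x_i-x_j|\le K^2$. The set of all nodes, however, gives $\Lambda\ge cK^2\log K$. So if $M=AK^2$ with $A$ large and fixed, every pair of nodes has $\kappa_M\le C$, while the whole matrix has $\kappa_M\ge cK^{c/A}$.

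\emph{Interior nodes.} Let $x_1=0$, $x_2=1$ and $\ell_1=\ell_2=\ell\le m$. Taking $z=1-\sqrt{\ell/m}$ and $r\to0$ gives $\Gamma_m\ge\ell\log(1+\sqrt{\ell/m})$. Bounded conditioning therefore requires $M\gtrsim\ell^3$.

\smallskip

The model for Theorem \ref{thm:main} is Vasyunin's extension of Carleson's interpolation theorem \cite{Va,Ni}. It concerns nodes in the open disk and infinitely many rows, which formally means $m=\infty$, $r=0$ in \eqref{eq:v}. Our point is that a finite number of rows can be accounted for by two changes. The disk may be dilated by $r$ at the price $mr$, and each node acts as if it lay deeper by $\ell_i/m$. The proof (Section \ref{sec:main}) follows the Carleson--Vasyunin scheme \cite{Ca,Ni}, with Blaschke products replaced by two estimates for polynomials (Section \ref{sec:lemmas}). One of them uses discretization of a potential, a standard device in Beurling-type interpolation \cite{OS}. The exponent $\ell^2/M$ is familiar from polynomials with a prescribed multiple zero \cite{LSV,To} and from polynomials bounded at equispaced points \cite{CR}. Interpolation with unbounded multiplicities in the Fock space is studied in \cite{BHKM}.

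For rectangular matrices, earlier results cover separated simple nodes \cite{In,Mo,AB}, clustered simple nodes \cite{LL,BG}, regularly distributed simple nodes \cite{SU} and clustered double nodes \cite{BD}. The closest is \cite{BDGY}, where blocks on the circle are shown to become orthogonal at the rate $O(1/(M\delta))$, with constants depending on the multiplicities. We know of no earlier two-sided estimate which is uniform over all nodes and multiplicities. The price of this uniformity is that \eqref{eq:main} does not recover the sharp constants and exponents known in those special cases. Also, because $M$ changes by a constant factor, its two sides can be far apart near the critical density, for instance when $M=N$.

\section{Technical lemmas}\label{sec:lemmas}

Let $\D$ be the open unit disk, $\T$ its boundary, and $P[\,\cdot\,]$ the Poisson integral. We identify $\mathbb C^M$ with the space $\Pol$ of polynomials of degree less than $M$. Then $\|f\|$ is the norm in $L^2(\T)$ with normalized measure, and $V_j^Tf=(f(x_j),\dots,f^{(\ell_j-1)}(x_j))^T$ is the \emph{jet} of $f$ at $x_j$. We often use the inequality $\log(1+aX)\le a\log(1+X)$ for $a\ge1$, $X\ge0$. We also use that a disk of radius $h$ meets $\T$ in length at most $2\pi h$.

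\begin{defn}
For $|x|\le1$ and $\eta>0$ let $\sigma_{x,\eta}(t)=\log^+(\eta/|t-x|)$, $t\in\T$. For $z\in\D$ let
\begin{equation}\label{eq:Phi}
\Phi_{x,\eta}(z)=\log\left|\frac{1-\bar xz}{z-x}\right|+P[\sigma_{x,\eta}](z)
=P\bigl[\log\max(\eta,|\cdot-x|)\bigr](z)-\log|z-x| .
\end{equation}
\end{defn}

\begin{lem}\label{lem:Phi}
Put $d=|z-x|$, $y=1-|z|$ and $s=1-|x|+\eta$. Then
\begin{enumerate}
\item[(a)] $\Phi_{x,\eta}(z)\le\log(1+2s/d)$;
\item[(b)] $\Phi_{x,\eta}(z)\le8ys/d^2$ if $d\ge2\eta$;
\item[(c)] $\Phi_{x,\eta}(z)\ge c\log(1+ys/d^2)$ if $\eta\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) On $\T$ we have $\max(\eta,|t-x|)\le|1+\eta-\bar xt|$. Hence $\Phi_{x,\eta}(z)\le\log(|1+\eta-\bar xz|/d)$. Finally, $|1+\eta-\bar xz|\le\eta+1-|x|^2+d\le2s+d$.

(b) The first summand in \eqref{eq:Phi} equals
\begin{equation}\label{eq:green}
\tfrac12\log\left(1+(1-|z|^2)(1-|x|^2)/d^2\right),
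\end{equation}
which is at most $2y(1-|x|)/d^2$. The mean of $\sigma_{x,\eta}$ is at most $\int_0^\eta h\,\frac{dh}{h}=\eta$. On its support the Poisson kernel is at most $8y/d^2$.

(c) If $1-|x|\ge\eta/4$, then \eqref{eq:green} suffices. Otherwise $s\le2\eta$, and $\sigma_{x,\eta}\ge\log2$ on an arc of length at least $\eta/2$. Thus $P[\sigma_{x,\eta}](z)\ge cy\eta/(d+\eta)^2$, which suffices if $d\ge\eta/2$. If $d<\eta/2$, then $y\le\eta$, and the second formula in \eqref{eq:Phi} gives
\[
\Phi_{x,\eta}(z)\ge\log(\eta/d)\ge\tfrac14\log(1+2\eta^2/d^2)\ge\tfrac14\log(1+ys/d^2).\qedhere
\]
\end{proof}

The next lemma is a Schwarz lemma which takes the degree into account. Let
\[
k(z)^2=\sum_{q<M}|z|^{2q}\ge c\min\left(M,\frac1{1-|z|}\right).
\]

\begin{lem}\label{lem:schwarz}
Suppose that $p\in\Pol$ vanishes to order at least $\ell_i$ at distinct points $w_i\in\D$, and put $\eta_i=\ell_i/(6M)$. Then
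\[
|p(z)|\le C\,k(z)\,\|p\|\exp\Bigl(-\sum_i\ell_i\Phi_{w_i,\eta_i}(z)\Bigr),\qquad z\in\D .
\]
\end{lem}

\begin{proof}
For $t\in\T$ let $p^\#(t)=\sum_{\nu\ge0}|p^{(\nu)}(t)|/(2M)^\nu$. Since $\|p^{(\nu)}\|\le M^\nu\|p\|$, we have $\|p^\#\|\le2\|p\|$ and $p^\#\le2\sqrt M\|p\|$. Therefore
\begin{equation}\label{eq:sharp}
P[(p^\#)^2](z)\le Ck(z)^2\|p\|^2 .
\end{equation}
Taylor's formula gives $|p(\zeta)|\le p^\#(t)e^{2M|\zeta-t|}$ for all $\zeta\in\mathbb C$. We claim that
\begin{equation}\label{eq:bdry}
\log|p(t)|\le\log p^\#(t)-\sum_i\ell_i\sigma_{w_i,\eta_i}(t).
\end{equation}
Let $I=\{i:|t-w_i|<\eta_i\}$. The claim is clear if $I$ is empty. Otherwise choose $j\in I$ with $\ell_j$ maximal. Jensen's formula in the disk with center $t$ and radius $e\eta_j$ gives
\[
\log|p(t)|\le\log p^\#(t)+2eM\eta_j-\sum_{i\in I}\ell_i\bigl(1+\sigma_{w_i,\eta_i}(t)\bigr).
\]
Since $2eM\eta_j\le\ell_j$, this proves \eqref{eq:bdry}. The Poisson--Jensen formula now yields
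\[
\log|p(z)|\le P[\log p^\#](z)-\sum_i\ell_i\Phi_{w_i,\eta_i}(z).
\]
Concavity of the logarithm and \eqref{eq:sharp} finish the proof.
\end{proof}

In the opposite direction we construct a multiple of $\omega(z)=\prod_j(z-x_j)^{\ell_j}$.

\begin{lem}\label{lem:mult}
Let $\eta_1,\dots,\eta_n>0$ and
\[
B=\max_{t\in\T}\sum_j\ell_j\frac{1-|x_j|+\eta_j}{(\eta_j+|t-x_j|)^2}.
\]
There is a polynomial $Q$ of degree at most $C(N+B)$ such that $G=\omega Q$ satisfies
\begin{equation}\label{eq:G}
|G|\le1\ \text{ on }\T,\qquad |G|\ge c\exp\Bigl(-\sum_j\ell_j\Phi_{x_j,\eta_j}\Bigr)\ \text{ in }\D .
\end{equation}
\end{lem}

\begin{proof}
Fix a smooth function $0\le\varphi\le1$ which equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Then $F(w)=(1-\varphi(|w|))\log|w|$ is smooth on $\mathbb C$, with bounded first and second derivatives. On $\T$ put
\[
g_j(t)=\log\eta_j+F\bigl((t-x_j)/\eta_j\bigr)=\log|t-x_j|+\tau_j(t).
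\]
Here $0\le\tau_j\le\sigma_{x_j,\eta_j}$. For smooth $g$, the outer normal derivative of $P[g]$ is
\[
\mathcal Ng(t)=\frac1\pi\,\mathrm{p.v.}\!\int_\T\frac{g(t)-g(t')}{|t-t'|^2}\,|dt'| .
\]
We estimate $\mathcal Ng_j(t)$. Let $d=|t-x_j|$. If $d>2\eta_j$, then $\log|\cdot-x_j|$ contributes $\frac12-(1-|x_j|^2)/(2d^2)$, and $\tau_j$ contributes at most $8\eta_j/d^2$ in absolute value. If $d\le2\eta_j$, split the integral at $|t-t'|=\eta_j$. In the near part, the second derivative of $g_j$ along $\T$ is $O(1+\eta_j^{-2})$. In the far part, $|g_j(t)-g_j(t')|\le C\log(2+|t-t'|/\eta_j)$. So both parts are $O(1+1/\eta_j)$. In all cases
\[
|\mathcal Ng_j(t)|\le C\left(1+\frac{1-|x_j|+\eta_j}{(\eta_j+d)^2}\right).
\]
Hence $g=\sum_j\ell_jg_j$ satisfies $|\mathcal Ng|\le q/4$ for some positive integer $q\le C(N+B)$.

The function $\psi(\theta)=q+2\mathcal Ng(e^{i\theta})$ has mean $q$ and lies between $q/2$ and $3q/2$. Comparing Fourier coefficients, we get
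\[
\frac1{2\pi}\int_0^{2\pi}\log|1-ze^{-i\theta}|\,\psi(\theta)\,d\theta=P[g](0)-P[g](z),\qquad z\in\D .
\]
Divide $[0,2\pi]$ into $q$ intervals of mass one for $\psi\,d\theta/2\pi$. Their lengths are comparable to $1/q$. Let $\theta_1,\dots,\theta_q$ be their centers of mass, let $\varrho=e^{-1/q}$, and put
\[
Q_0(z)=e^{-P[g](0)}\prod_{\nu=1}^q(1-\varrho ze^{-i\theta_\nu}).
\]
For $t\in\T$, the second derivative of $\theta\mapsto\log|1-\varrho te^{-i\theta}|$ is $O\bigl((1/q+|t-e^{i\theta}|)^{-2}\bigr)$. Expand this function about $\theta_\nu$ on the $\nu$-th interval. The linear terms integrate to zero, so
\[
\bigl|\log|Q_0(t)|+P[g](\varrho t)\bigr|\le C\sum_{\nu\ge1}\nu^{-2}\le C .
\]
The derivative of $P[g](z)$ with respect to $\log|z|$ is harmonic with boundary values $\mathcal Ng$. It is therefore bounded by $q/4$, and $|P[g](\varrho t)-g(t)|\le1/4$. Since $Q_0$ has no zeros in $\overline\D$, we conclude that $\bigl|\log|Q_0|+P[g]\bigr|\le C_0$ on $\overline\D$, with $C_0$ absolute. Take $Q=e^{-C_0}Q_0$. Then \eqref{eq:G} follows from \eqref{eq:Phi} and the inequalities $\log|t-x_j|\le g_j(t)\le\log\max(\eta_j,|t-x_j|)$.
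\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The row $a^TU_j$ is the polynomial of least norm in $\Pol$ with jet $a$ at $x_j$ and zero jets at the other nodes. The row $a^TV_j^+$ is the polynomial of least norm with jet $a$ at $x_j$. So $\beta_M$ is the least constant with the following property.

\begin{itemize}
\item[$(*)$] For every $j$ and $f\in\Pol$ there is $p\in\Pol$ with $\|p\|\le\beta_M\|f\|$ which has the jet of $f$ at $x_j$ and zero jets at the other nodes.
\end{itemize}

Let $A=(VD)^T$, and let $J_j$ be the coordinate projection onto the $j$-th block. Then $p=A^+J_jAf$ has the jets required in $(*)$. Hence $1\le\beta_M\le\kappa_M$.

\subsection{The lower bound}

Let $r>0$, $R=1+r$, $w_i=x_i/R$ and $\eta_i=\ell_i/(6M)$. Put
\[
h_i=\ell_i\Phi_{w_i,\eta_i},\qquad \tilde h_i=\ell_i\Phi_{w_i,\eta_i/e}.
\]
Then $0\le\tilde h_i\le h_i$. Both functions tend to $+\infty$ at $w_i$. Away from $w_i$ they are harmonic in $\D$ and continuous up to $\T$.

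Fix $j$ and $w\in\D$. Choose $F\in\Pol$ with $\|F\|=1$ and $F(w)=k(w)$. Apply $(*)$ to $f(z)=F(z/R)$, and put $p_R(z)=p(Rz)$. Then $\|p_R\|\le\beta_Me^{Mr}$. The polynomial $p_R$ vanishes to order $\ell_i$ at $w_i$ for $i\ne j$, and $F-p_R$ vanishes to order $\ell_j$ at $w_j$. One of these two polynomials has modulus at least $k(w)/2$ at $w$. By Lemma \ref{lem:schwarz},
\[
\min\Bigl(h_j(w),\sum_{i\ne j}h_i(w)\Bigr)<\log\beta_M+Mr+C_1
\]
with an absolute $C_1>0$. Let $r_0=(\log\beta_M+C_1)/M$, and assume for now that $r\ge r_0$. Then for $w\in\D$,
\begin{equation}\label{eq:excl}
h_j(w)\ge2Mr\quad\Longrightarrow\quad\sum_{i\ne j}h_i(w)\le2Mr .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\psum_i\tilde h_i\le4Mr\quad\text{in }\D .
\end{equation}
Outside the open set $\Omega=\{w\in\D:\max_jh_j(w)<2Mr\}$ this follows from \eqref{eq:excl}. The function $H=\sum_i\tilde h_i$ is harmonic in $\Omega$ and continuous on its closure. At a point of $\partial\Omega\cap\D$ some $h_j$ equals $2Mr$, so $H\le4Mr$ by \eqref{eq:excl}. Now let $t\in\partial\Omega\cap\T$, and suppose that $\tilde h_i(t)>0$. Then
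\[
\frac r{1+r}\le|t-w_i|<\frac{\eta_i}e<\frac12 .
\]
It follows that $r<1$ and $h_i(t)>\ell_i=6M\eta_i>3eMr$, which contradicts $t\in\overline\Omega$. So $H(t)=0$, and the maximum principle proves \eqref{eq:claim}.

Let $m\ge6eM$ and $|z|\le1$. Lemma \ref{lem:Phi}(c) gives $\tilde h_i(z/R)\ge c\,v_i(z)$. Hence $\sum'_iv_i(z)\le C_2Mr$ whenever $r\ge r_0$, with $C_2$ absolute. Since $v_i$ increases with $r$, we get $\sum'_iv_i(z)\le C_2M(r+r_0)$ for all $r>0$. With $m=\max(6e,C_2)M$ this yields
\[
\Gamma_m\le C_2Mr_0=C_2(\log\beta_M+C_1),
\]
which is the first inequality in \eqref{eq:main}.

\subsection{The upper bound}

Fix $m>0$ and put $T=1+\Gamma_m$. We show that the singular values of $W$ lie in $[e^{-CT},e^{CT}]$ whenever $M\ge\max(N,Cm)$. This will prove the rest of the theorem.

Take $r=T/m$ in \eqref{eq:v}, and write
\[
\lambda=1-|z|+r,\quad s_j=1-|x_j|+\frac{\ell_j}m+r,\quad d_j=|z-x_j|,\quad X_j=\frac{\lambda s_j}{d_j^2}.
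\]
Then $v_j=\ell_j\log(1+X_j)$ and $\lambda\le d_j+s_j$. By the definition of $\Gamma_m$,
\begin{equation}\label{eq:key}
\psum_jv_j\le2T\quad\text{on }\overline\D .
\end{equation}

\medskip\noindent\emph{Step 1. There is a polynomial $G=\omega Q$ of degree at most $M$ such that $|G|\le1$ on $\T$ and}
\begin{equation}\label{eq:Glow}
|G(z)|\ge e^{-CT}\quad\text{whenever } z\in\D\text{ and }\max_jv_j(z)\le4T .
\end{equation}

Put $\eta_j=s_j/32$. We first obtain \eqref{eq:G}. If $r\ge64$, then all $\eta_j\ge2$, and the constant $Q=\prod_j\eta_j^{-\ell_j}$ works. Suppose that $r<64$. Test the supremum defining $\Gamma_m$ at a node of least multiplicity, with $1$ in place of $r$. This gives $\frac N2\log\frac54\le\Gamma_m+m\le65m$, so $N\le Cm$. On $\T$ we have $\lambda=r\le s_j$, and therefore
\[
\frac{\ell_js_j}{(s_j+d_j)^2}\le\min\left(m,\frac{2v_j}r\right).
\]
By \eqref{eq:key}, the sum of these terms is at most $m+4T/r=5m$. Hence $B\le Cm$, and Lemma \ref{lem:mult} gives \eqref{eq:G} with $\deg G\le Cm\le M$.

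At the points in \eqref{eq:Glow} we have $\sum_jv_j\le6T$. It therefore suffices to show that $\ell_j\Phi_{x_j,\eta_j}\le Cv_j$ wherever $v_j\le4T$.

If $d_j\ge s_j/16$, then $X_j\le(d_j+s_j)s_j/d_j^2\le272$. So Lemma \ref{lem:Phi}(b) gives $\Phi_{x_j,\eta_j}\le16X_j\le C\log(1+X_j)$.

If $d_j<s_j/16$, put $\theta=\min(1,T/\ell_j)$. Then $\ell_j/m\le r/\theta\le\lambda/\theta$, so
\[
s_j\le\lambda+d_j+\ell_j/m\le2\lambda/\theta+s_j/16 .
\]
Hence $\lambda\ge\theta s_j/4$ and $X_j\ge4\theta s_j/d_j\ge64\theta$. If $\ell_j\ge T$, this would give $v_j\ge(T/\theta)\log(1+64\theta)\ge T\log65>4T$. So $\theta=1$, and Lemma \ref{lem:Phi}(a) gives $\Phi_{x_j,\eta_j}\le\log(1+4s_j/d_j)\le\log(1+X_j)$.

\medskip\noindent\emph{Step 2. Cutoff functions.}
On $\overline\D$ define the Lipschitz functions
\[
\chi_j=\min\bigl(1,\max(0,v_j/T-3)\bigr).
\]
Each $\chi_j$ equals $1$ near $x_j$, and by \eqref{eq:key} their supports are pairwise disjoint. The gradient of $\chi_j$ vanishes almost everywhere outside $E_j=\{z\in\D:3T\le v_j\le4T\}$. By \eqref{eq:key} and \eqref{eq:Glow}, $|G|\ge e^{-CT}$ on $E_j$. Let $d\mu_j=|\nabla\chi_j|\,dA$, where $dA$ is area measure. We claim that for every polynomial $F$,
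\begin{equation}\label{eq:embed}
\sum_j\int_\D|F|^2d\mu_j\le e^{CT}\|F\|^2 .
\end{equation}

We use Carleson's embedding theorem \cite{Ca}, \cite[Theorem 9.3]{Du} in the following form. Suppose that a measure $\mu\ge0$ on $\D$ gives mass at most $K$ to $\{|z|\le\frac12\}$, and mass at most $Kh$ to every box
\[
S=\{\varrho e^{i\alpha}:1-h\le\varrho<1,\ |\alpha-\alpha_0|\le h\},\qquad0<h\le\tfrac12 .
\]
Then $\int|F|^2d\mu\le CK\|F\|^2$.

On $E_j$ we have $X_j\le e^{4T}$. Thus $\lambda^2\le\lambda(d_j+s_j)\le\lambda d_j+e^{4T}d_j^2$, so $\lambda\le2e^{2T}d_j$. Since $|\nabla v_j|\le v_j(1/\lambda+2/d_j)$, we get $|\nabla\chi_j|\le20e^{2T}/\lambda$. The sets $E_j$ are disjoint, and $\lambda\ge\frac12$ for $|z|\le\frac12$. So \eqref{eq:embed} will follow from
\begin{equation}\label{eq:box}
\sum_j\int_{E_j\cap S}\frac{dA}\lambda\le CT^2h .
\end{equation}
If $h\le r$, this is immediate from $\lambda\ge r$. Let $h>r$, so that $\lambda\le2h$ on $S$.

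First we integrate along a radius $z=(1+r-\lambda)e^{i\alpha}$. There $d_j=|\lambda-b|$ with $b=1+r-x_je^{-i\alpha}\ne0$. So $\lambda/d_j^2$ is within a factor $4$ of $\lambda/|b|^2$ for $\lambda\le|b|/2$, and within a factor $4$ of $1/\lambda$ for $\lambda\ge2|b|$. On $E_j$ the quantity $\lambda/d_j^2$ varies by a factor of at most
\[
\frac{e^{4T/\ell_j}-1}{e^{3T/\ell_j}-1}\le2e^{4T}.
\]
Hence the integral of $d\lambda/\lambda$ over the part of the radius in $E_j$ is at most $CT$.

Next we bound the set of radii involved. Put $a_j=\ell_js_j$. On $E_j$ we have $1\le v_j\le a_j\lambda/d_j^2$. Thus $d_j^2\le a_j(d_j+a_j)$, so $d_j\le2a_j$. The angular width of $E_j\cap S$ is therefore at most $C\min(h,a_j)$. Let $z_0=(1-h)e^{i\alpha_0}$. If $E_j\cap S$ contains a point $z$, then $|z-x_j|^2\le2a_jh$ and $|z-z_0|\le2h$. Consequently
\[
v_j(z_0)\ge\log\left(1+\frac{a_jh}{4a_jh+8h^2}\right)\ge c\min(1,a_j/h).
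\]
So the left side of \eqref{eq:box} is at most $CTh\sum_j\min(1,v_j(z_0))$. By \eqref{eq:key} this is at most $CTh(1+2T)$, which proves \eqref{eq:box}.

\medskip\noindent\emph{Step 3. Interpolation.}
Extend $\chi_j$ to a Lipschitz function on $\mathbb C$ by $\chi_j(\zeta)=\chi_j(1/\bar\zeta)$. For $f\in\Pol$ put
\[
f^*(z)=z^{M-1}\overline{f(1/\bar z)},\qquad \tilde G(z)=\omega(z)\,z^{M-N}\overline{Q(1/\bar z)} .
\]
Then $\|f^*\|=\|f\|$, $\deg\tilde G\le M$, and $|\tilde G|=|G|\le1$ on $\T$. For $0<|w|<1$, the inequality $|1-x_i\bar w|\ge|w-x_i|$ gives $|\tilde G(1/\bar w)|\ge|w|^{-M}|G(w)|$. Define
\[
\phi_j=\frac{f\,\bar\partial\chi_j}{G}\ \text{ on }E_j,\qquad
\tilde\phi_j=\frac{f\,\bar\partial\chi_j}{\tilde G}\ \text{ on }\{\zeta:1/\bar\zeta\in E_j\},
\]
and let both functions vanish elsewhere. For almost all $w\in\D$,
\begin{equation}\label{eq:phi}
|\phi_j(w)|\le e^{CT}|f(w)||\nabla\chi_j(w)|,\qquad
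|\tilde\phi_j(1/\bar w)|\le e^{CT}|w|^3|f^*(w)||\nabla\chi_j(w)| .
\end{equation}
In particular, both functions are bounded and integrable. For such a function $\phi$, the Cauchy transform $\Cau\phi(z)=\frac1\pi\int\frac{\phi(\zeta)}{z-\zeta}\,dA(\zeta)$ is continuous, tends to zero at infinity, and satisfies $\bar\partial\Cau\phi=\phi$ in the sense of distributions. Put
\[
\Pi_jf=\chi_jf-G\,\Cau\phi_j-\tilde G\,\Cau\tilde\phi_j .
\]
This is a smoothed form of Hermite's integral formula. We have $\bar\partial\,\Pi_jf=0$ and $\Pi_jf=o(|z|^M)$ at infinity, so $\Pi_jf\in\Pol$. Near $x_i$ we have $\chi_j=\delta_{ij}$, while $G$ and $\tilde G$ are $O(|z-x_i|^{\ell_i})$. Hence $\Pi_jf$ has the jet of $f$ at $x_j$ and zero jets at the other nodes.

Now let $f_1,\dots,f_n\in\Pol$, and form $\phi_j,\tilde\phi_j$ from $f_j$. Put $\phi=\sum_j\phi_j$ and $\tilde\phi=\sum_j\tilde\phi_j$. Expanding the Cauchy kernel in a geometric series gives the following norms in $L^2(\T)$:
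\[
\|\Cau\phi\|=\frac1\pi\sup_F\left|\int F\phi\,dA\right|,\qquad
\|\Cau\tilde\phi\|=\frac1\pi\sup_F\left|\int\zeta^{-1}\overline{F(1/\bar\zeta)}\,\tilde\phi(\zeta)\,dA(\zeta)\right| .
\]
Here $F$ runs over polynomials of norm one. In the second integral substitute $\zeta=1/\bar w$, so that $dA(\zeta)=|w|^{-4}dA(w)$. The powers of $|w|$ then cancel, and \eqref{eq:phi} gives
\[
\|\Cau\phi\|+\|\Cau\tilde\phi\|\le e^{CT}\sup_F\sum_j\int_\D|F|\,(|f_j|+|f_j^*|)\,d\mu_j .
\]
We apply the Cauchy--Schwarz inequality and \eqref{eq:embed}, and recall that the $\chi_j$ have disjoint supports. The result is
\begin{equation}\label{eq:sum}
\Bigl\|\sum_j\Pi_jf_j\Bigr\|^2\le e^{CT}\sum_jI_j(f_j),\qquad
I_j(f)=\|\chi_jf\|^2+\int_\D(|f|^2+|f^*|^2)\,d\mu_j .
\end{equation}
By \eqref{eq:embed} we also have $\sum_jI_j(f)\le e^{CT}\|f\|^2$ for every $f\in\Pol$.

The columns of $W_j$ are orthonormal, and $W_j^Tf$ depends only on the jet of $f$ at $x_j$. Using \eqref{eq:sum} with one nonzero term at a time, we get
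\[
\|W^Tf\|^2=\sum_j\|W_j^T\Pi_jf\|^2\le\sum_j\|\Pi_jf\|^2\le e^{CT}\|f\|^2 .
\]
Thus $\|W\|\le e^{CT}$. Conversely, let $b=(b_1,\dots,b_n)$ with $b_j\in\mathbb C^{\ell_j}$. Put $f_j=\overline{W_j}\,b_j$ and $f=\sum_j\Pi_jf_j$. Then $\|f_j\|=\|b_j\|$ and $W^Tf=b$, and \eqref{eq:sum} gives $\|f\|\le e^{CT}\|b\|$. Thus $\|W^+\|\le e^{CT}$. Since $\kappa_M\le\cond W$, Theorem \ref{thm:main} is proved. \qed

\section{Proof of Theorem \ref{thm:circle} and Corollary \ref{cor:ingham}}

In this section all nodes lie on $\T$.

\begin{lem}\label{lem:low}
We have $\Gamma_m\ge c\Lambda/m$ for $m\ge\Lambda_0$, and $\Gamma_m\ge c\log(\Lambda/m)-C$ for all $m>0$.
\end{lem}

\begin{proof}
Let $m\ge\Lambda_0$. We test the supremum with $r\to0$. Take two nodes with $\ell_i\ge\ell_j$ and $d=|x_i-x_j|$. At $z=(1-d\ell_j/(2\ell_i))x_j$ we have
\[
v_j\ge\ell_j\log\left(1+\frac{2\ell_i}{md}\right),\qquad v_i\ge\ell_i\log\left(1+\frac{\ell_j}{8md}\right).
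\]
Since $\ell_i\le md$, this gives $\Gamma_m\ge c\,\ell_i\ell_j/(md)$.

Next take a set $S$ of nodes with diameter $h>0$, and let $z=(1-h/2)x$ for some $x\in S$. For $x_i\in S$ we have $\ell_i\le mh$, so $v_i(z)\ge\ell_i\log(1+\ell_i/(8mh))\ge c\,\ell_i^2/(mh)$. Hence $\Gamma_m\ge c\,(\ell_{(2)}^2+\dots+\ell_{(s)}^2)/(mh)$. The two estimates prove the first assertion, and with it the second for $m\ge\Lambda_0$.

Let $m<\Lambda_0$. Then $\Gamma_m\ge\Gamma_{\Lambda_0}\ge c\log(\Lambda/\Lambda_0)$. Choose a pair with $\ell_i\ge\ell_j$ which attains $\Lambda_0$, and take $z=x_j$, $r=1/m$. Then
\[
\Gamma_m\ge\log\left(1+\frac{\ell_i^2}{m^2|x_i-x_j|^2}\right)-1\ge2\log\frac{\Lambda_0}{2m}-1 .
\]
A weighted average of these two bounds gives the second assertion.
\end{proof}

\begin{lem}\label{lem:up}
We have $\Gamma_m\le C\Lambda/m$ for $m\ge C\Lambda_0$.
\end{lem}

\begin{proof}
Fix $z$ and $r$, and put $y=1-|z|$, $d_i=|z-x_i|\ge y$. We first show that for $h>0$, and any set of nodes with $d_i\ge h$,
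\begin{equation}\label{eq:pack}
\psum_i\frac{h\ell_i^2}{d_i^2}\le C\Lambda .
\end{equation}
From each nonempty ring $2^kh\le d_i<2^{k+1}h$, $k\ge0$, set aside one node of highest multiplicity, and call its term $t_k$. By the definition of $\Lambda$, the other nodes of the ring contribute at most $4\Lambda2^{-k}$. For two nodes with $d_i\le d_{i'}$ we have $\ell_i\ell_{i'}\le2\Lambda d_{i'}$. Hence $t_kt_{k'}\le4\Lambda^24^{-k}$ for $k<k'$. Among the $q+2$ largest of the $t_k$, two have index at least $q$. So the $(q+2)$-th largest is at most $2\Lambda2^{-q}$. Summing over $k\ge0$ and $q\ge0$ proves \eqref{eq:pack}.

Let $b_i=\ell_i/\Lambda_0$. The open disks with centers $x_i$ and radii $b_i$ are disjoint. Call a node \emph{far} if $d_i\ge b_i/2$. At most one node is not far. For a far node with $d_i\le h$, the corresponding disk cuts from $\T$ an arc of length at least $2b_i$, which lies within distance $3h$ of $z$. Hence
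\begin{equation}\label{eq:dens}
\sum_{i\ \mathrm{far},\ d_i\le h}\ell_i\le3\pi\Lambda_0h .
\end{equation}
Let $m\ge2\Lambda_0$. A far node then has $\ell_i/m\le d_i$, and so
\begin{equation}\label{eq:three}
v_i(z)\le\frac{y\ell_i^2}{md_i^2}+\frac{r\ell_i^2}{md_i^2}\,\mathbf 1_{d_i\ge r}+\ell_i\log\left(1+\frac{r(y+2r)}{d_i^2}\right).
\end{equation}
We sum each of the three terms over the far nodes.

By \eqref{eq:dens}, the sum of the third terms is at most $C\Lambda_0r$. To see this, bound the logarithm by $3ry/d_i^2$ and use $d_i\ge y$ if $r\le y$, and bound it by $\log(1+3r^2/d_i^2)$ if $r>y$.

Each second term is at most $4\Lambda_0^2r/m\le2\Lambda_0r$. By \eqref{eq:pack} with $h=r$, their sum is at most $C\Lambda/m+2\Lambda_0r$.

The first terms vanish if $y=0$. Otherwise, by \eqref{eq:pack} with $h=y$, they sum to at most $C\Lambda/m$ once the largest is removed. If all nodes are far, we omit the node which gives that largest term. If $x_j$ is not far, we omit $x_j$ instead. In this case $y<b_j/2$ and $d_i\ge|x_i-x_j|/2$ for $i\ne j$, so every first term is at most
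\[
\frac{2\ell_j\ell_i^2}{\Lambda_0m|x_i-x_j|^2}\le\frac{2\Lambda}m .
\]

In both cases $\sum'_iv_i(z)\le C\Lambda/m+C\Lambda_0r$. For $m\ge C\Lambda_0$ the last term is at most $mr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
Insert Lemmas \ref{lem:low} and \ref{lem:up} into \eqref{eq:main}, and recall that $\Lambda_0\le2\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ingham}]
Fix $L$ and a finite set of at least two frequencies. Let $\Lambda'$ be the analogue of $\Lambda^*$ for this set. Take $x_j=e^{i\xi_jL/M}$ and let $M\to\infty$. Then $\Lambda/M\to\Lambda'/L$. The column space of $V_j$ is spanned by the vectors
\[
\Bigl(\sqrt{L/M}\,(qL/M)^kx_j^q\Bigr)_{0\le q<M},\qquad0\le k<\ell_j .
\]
The Gram matrix of all these vectors tends to the nonsingular Gram matrix of the functions $t^ke^{i\xi_jt}$ in $L^2(0,L)$. So the squares of the extreme singular values of $W$ tend to the best constants in the equivalence for the chosen frequencies.

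If $L\ge C\Lambda^*$, then Theorem \ref{thm:main} and Lemma \ref{lem:up} place these constants in $[c,C]$. Conversely, suppose that the equivalence holds for some $L$. Then $\limsup_M\kappa_M$ is bounded independently of the finite set. By Theorem \ref{thm:circle}(a), so is $\Lambda'/L$, and hence $\Lambda^*<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB}
C.~Aubel and H.~B\"olcskei.
Vandermonde matrices with nodes in the unit disk and the large sieve.
{\em Appl. Comput. Harmon. Anal.}, 47:53--86, 2019.

\bibitem{Ba}
D.~Batenkov.
On the norm of inverses of confluent Vandermonde matrices.
arXiv:1212.0172, 2012.

\bibitem{BD}
D.~Batenkov and N.~Diab.
Super-resolution of generalized spikes and spectra of confluent Vandermonde matrices.
{\em Appl. Comput. Harmon. Anal.}, 2023. arXiv:2203.11923.

\bibitem{BDGY}
D.~Batenkov, B.~Diederichs, G.~Goldman and Y.~Yomdin.
The spectral properties of Vandermonde matrices with clustered nodes.
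{\em Linear Algebra Appl.}, 609:37--72, 2021.

\bibitem{BG}
D.~Batenkov and G.~Goldman.
Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime.
{\em Appl. Comput. Harmon. Anal.}, 2021. arXiv:2107.09326.

\bibitem{BHKM}
A.~Borichev, A.~Hartmann, K.~Kellay and X.~Massaneda.
Geometric conditions for multiple sampling and interpolation in the Fock space.
{\em Adv. Math.}, 304:1262--1295, 2017.

\bibitem{Ca}
L.~Carleson.
Interpolations by bounded analytic functions and the corona problem.
{\em Ann. of Math.}, 76:547--559, 1962.

\bibitem{CR}
D.~Coppersmith and T.~J. Rivlin.
The growth of polynomials bounded at equally spaced points.
{\em SIAM J. Math. Anal.}, 23:970--983, 1992.

\bibitem{Du}
P.~L. Duren.
{\em Theory of $H^p$ Spaces}.
Academic Press, 1970.

\bibitem{Ga1}
W.~Gautschi.
On inverses of Vandermonde and confluent Vandermonde matrices.
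{\em Numer. Math.}, 4:117--123, 1962.

\bibitem{Ga2}
W.~Gautschi.
On inverses of Vandermonde and confluent Vandermonde matrices. II.
{\em Numer. Math.}, 5:425--430, 1963.

\bibitem{In}
A.~E. Ingham.
Some trigonometrical inequalities with applications to the theory of series.
{\em Math. Z.}, 41:367--379, 1936.

\bibitem{LSV}
M.~Lachance, E.~B. Saff and R.~S. Varga.
Inequalities for polynomials with a prescribed zero.
{\em Math. Z.}, 168:105--116, 1979.

\bibitem{LL}
W.~Li and W.~Liao.
Stable super-resolution limit and smallest singular value of restricted Fourier matrices.
{\em Appl. Comput. Harmon. Anal.}, 51:118--156, 2021.

\bibitem{Mo}
A.~Moitra.
Super-resolution, extremal functions and the condition number of Vandermonde matrices.
In {\em Proc. 47th ACM Symposium on Theory of Computing}, pages 821--830, 2015.

\bibitem{Ni}
N.~K. Nikol'skii.
{\em Treatise on the Shift Operator}.
Springer, 1986.

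\bibitem{OS}
J.~Ortega-Cerd\`a and K.~Seip.
Multipliers for entire functions and an interpolation problem of Beurling.
{\em J. Funct. Anal.}, 162:400--415, 1999.

\bibitem{SU}
R.~Shah and J.~Urschel.
On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices.
arXiv:2604.15135, 2026.

\bibitem{To}
V.~Totik.
Polynomials with zeros and small norm on curves.
{\em Proc. Amer. Math. Soc.}, 140:3531--3539, 2012.

\bibitem{Va}
V.~I. Vasyunin.
Unconditionally convergent spectral decompositions and interpolation problems.
{\em Trudy Mat. Inst. Steklov.}, 130:5--49, 1978.

\end{thebibliography}

\end{document}
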